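\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}
\newcommand{\arw}{\dashrightarrow}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\End}{\mathit{End}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\snoc}{\mathsf{snoc}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\Any}{\mathsf{Any}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Less}{\mathsf{Less}}
\newcommand{\Next}{\mathsf{Next}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Deciding Regular Safety Properties of Root Rewriting\\
for Right-Linear Systems of Finite Height and Their Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
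\maketitle

\begin{abstract}
Boyer and Genet proposed to verify a term rewriting system by observing its
rewrite steps at the root and hiding the steps in subterms. Properties are
written in R-LTL, which is LTL with regular tree languages as predicates. Their
method uses exact tree automata completion and is restricted to finite state
systems.

We treat infinite state systems, for safety properties with arbitrary regular
predicates. We define the height of a system, and prove that safety is decidable
for right-linear systems of finite height on the initial terms and for
left-linear systems whose inverse has finite height on all terms. This covers
all left-linear growing systems, all right-linear semi-monadic systems, and every
linear system on which the completion of Boyer and Genet terminates. For these
systems, every true safety property is established by a finite Kripke structure
built from a tree automaton. The proof rests on Kruskal's tree theorem.

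For linear systems given with their completed automaton, safety is complete for
the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and the liveness formula
$\mathbf F\,P$ is undecidable. For left-linear growing systems, safety is
$\mathbf F_{\varepsilon_0}$-hard, and Peano arithmetic cannot prove that the finite
Kripke structure always exists.
\end{abstract}

\section{Introduction}

Our aim is to prove temporal properties of infinite state systems modeled by a
Term Rewriting System (TRS). In such models the position of a rewrite step often
has a meaning: steps at the root describe the control of a program, and steps in
subterms describe local computations. Boyer and Genet~\cite{BG} therefore
introduced an abstract relation $\arw$, made of any number of hidden steps in
subterms followed by one step at the root. They also introduced the logic R-LTL,
in which the predicates of LTL are regular sets of terms. They checked it on a
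finite Kripke structure extracted from a completed tree automaton, and left
infinite state systems to future work.

For plain reachability, tree automata are known to handle large classes of
infinite state systems. Descendants of a regular set are regular for linear
semi-monadic systems~\cite{CDGV} and for right-linear finite path overlapping
systems~\cite{TKS}. Ancestors are regular for linear and left-linear growing
systems~\cite{Jac,NT}, and for bottom-up and bounded systems~\cite{DS07,DS11}.
These results only constrain the two ends of a derivation. If every intermediate
term must belong to a regular set, reachability is undecidable even for ground
systems~\cite{Lod}. Temporal properties of infinite state rewriting have been
approached by sound abstractions~\cite{MPM} and by semi-decision procedures for
particular patterns of formulas~\cite{CHK}. Genet~\cite{Gen} proved a completeness
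theorem for completion, which applies when a suitable regular over-approximation
exists.

We show that hiding the steps in subterms changes the problem. A subterm can make
any number of steps between two observations. So if it can exhibit a sequence of
observations, it can exhibit every subsequence. This gives a well-quasi-order on
the possible histories of subterms, provided that the rules cannot pile up
symbols above a variable without bound. We express this condition by a
\emph{height}.

The contribution has two parts. The first concerns right-linear systems of finite
height on the initial terms, and left-linear systems whose inverse has finite
height on all terms. For these, safety formulas of R-LTL are decidable, and each
true one is proved by a finite Kripke structure (Theorems~\ref{thm:main}
and~\ref{thm:kripke}). The predicates are arbitrary regular sets. The result
applies to left-linear growing systems, to right-linear semi-monadic systems, and
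to every linear system on which the algorithm of~\cite{BG} terminates.

The second part gives the cost and the limits. For linear systems given with their
completed automaton, safety is $\mathbf F_{\omega^\omega}$-complete and liveness is
undecidable (Theorems~\ref{thm:hack} and~\ref{thm:live}). For left-linear growing
systems, safety is $\mathbf F_{\varepsilon_0}$-hard, so that the completeness of the
method is unprovable in Peano arithmetic (Theorem~\ref{thm:eps} and
Corollary~\ref{cor:pa}).

\section{Preliminaries}

We follow~\cite{BN} for rewriting and~\cite{TATA} for tree automata. The set of
ground terms over a finite signature $\mathcal F$ is $\T$. Positions are words of
positive integers, and $\lambda$ is the root. We write $t|_p$ for a subterm and
$t[u]_p$ for a replacement. For sets of terms, $f(U_1,\dots,U_n)$ is the set of all
$f(u_1,\dots,u_n)$ with $u_i\in U_i$.

A \emph{rule} $l\to r$ is a pair of terms that are not both variables, and a TRS
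$\R$ is a finite set of rules. We only rewrite ground terms, and a variable that
occurs only in $r$ is instantiated arbitrarily. Reversing the rules thus gives a
TRS $\R^{-1}$. A TRS is \emph{standard} if no left-hand side is a variable and
every variable of a right-hand side occurs on the left. It is \emph{left-linear}
(\emph{right-linear}) if no variable occurs twice in a left-hand (right-hand)
side, and \emph{linear} if it is both. It is \emph{growing} if the variables common
to both sides of a rule occur at depth at most one on the left. It is
\emph{semi-monadic} if its inverse is growing. A step at $\lambda$ is a \emph{root
step}, and any other step is an \emph{inner step}. The set of descendants of $U$ is
$\R^*(U)$.

A \emph{finite algebra} is a complete deterministic bottom-up tree automaton whose
states are all accessible. We identify it with the onto map $h:\T\to Q$ that it
computes, and put $[q]=h^{-1}(q)$. It \emph{recognizes} the sets that are unions of
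classes $[q]$. Finitely many regular sets are always recognized by a common finite
algebra.

For a rule $\rho=l\to r$, write $q\leadsto_\rho q'$ if a root step with $\rho$ leads
from some term of $[q]$ to some term of $[q']$. This holds iff $l$ and $r$ evaluate
to $q$ and $q'$ under some assignment of states to variables. Define
$\leadsto_{\rm in}$ in the same way for inner steps. It is the least relation that
relates $f(\dots,q,\dots)$ to $f(\dots,q',\dots)$ whenever $q\leadsto_{\rm in}q'$ or
$q\leadsto_\rho q'$ for some $\rho$. All these relations are computable.

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has
indices $i<j$ with $a_i\le a_j$. Finite products and finite disjoint unions of wqos
are wqos. For finite ordered trees with quasi-ordered labels, $a(t_1,\dots,t_m)$
\emph{embeds} in $b(u_1,\dots,u_n)$ if it embeds in some $u_j$, or if $a\le b$ and
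$t_1,\dots,t_m$ embed respectively in the members of a subsequence of
$u_1,\dots,u_n$. Kruskal's theorem~\cite{Kru} states that embedding is a wqo when the
labels form a wqo.

\begin{definition}[$\arw$, path, trace]
As in~\cite{BG}, $u\arw v$ if $u$ rewrites to $v$ by zero or more inner steps followed
by one root step. Given a regular set $E$ of initial terms, a \emph{path} is a
sequence $t_0\arw t_1\arw\cdots$ with $t_0\in E$. Fix finitely many regular
\emph{predicates} $P_i\subseteq\T$. The \emph{letter} of a term is the set of
predicates that contain it, and the \emph{trace} of a path is its sequence of
letters.
\end{definition}

\begin{definition}[Safety property]
A \emph{safety property} consists of regular predicates and a finite word automaton
that recognizes the \emph{bad} traces. The pair $(\R,E)$ satisfies it if no finite
path has a bad trace.
\end{definition}

An R-LTL formula is a \emph{safety formula} if every infinite word that violates it
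has a prefix all of whose extensions violate it. These prefixes form an effectively
regular language~\cite{KV}, so a safety formula defines a safety property.
In~\cite{BG}, a loop is added to states without successor. We do not add such loops.
The two conventions agree for formulas without $\mathbf X$, and whenever every term
on a path has a successor.

\begin{example}
Let $\R=\{a\to b(a),\ f(x)\to f'(x)\}$ and $E=\{f(a)\}$. The completion of~\cite{BG}
terminates. Its Kripke structure has one \emph{canonical term} per state, and the
successors of $f(a)$ are $f'(a)$ and $f'(b(a))$. However, $f(a)\arw f'(b^n(a))$ for
every $n$. Hence $\mathbf G\neg\{f'(b(b(a)))\}$ holds in that structure and fails in
the system. For infinite state systems, canonical terms do not suffice.
\end{example}

\section{Tree Automata for Monitored Rewriting}

We first define the systems that we consider. Each position of a term carries a
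number, which grows when a rule builds new symbols above a variable.

\begin{definition}[Height]
Along a derivation, we mark the positions of each term with natural numbers. All
marks of the first term are $0$. For a step $u[l\theta]_p\to u[r\theta]_p$, the new
marking $\mu'$ is obtained from the old marking $\mu$ as follows, with
$\max\emptyset=0$.
\begin{itemize}
\item Positions that are not strictly below $p$ keep their mark. This includes $p$.
\item If $r|_o$ is a variable $x$, $w$ is a position of $\theta(x)$ and $ow\ne\lambda$,
then $\mu'(pow)=\max\{\mu(po'w)\mid l|_{o'}=x\}$.
\item If $o\neq\lambda$ is a non-variable position of $r$, then
$\mu'(po)=1+\max_i\mu'(poi)$.
\end{itemize}
$\R$ has \emph{height at most $d$ on $E$} if no mark exceeds $d$ in any derivation
from a term of $E$. It has \emph{finite height on $E$} if this holds for some $d$.
\end{definition}

\begin{example}
On $\{f(a)\}$, the system $\{a\to b(a),\ f(b(x))\to c(f(x))\}$ has height $1$. It is
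neither growing nor semi-monadic. The system $\{f(x)\to f(b(x))\}$ does not have
finite height on $\{f(a)\}$.
\end{example}

The next definition isolates what we need from the algorithm of~\cite{BG}.

\begin{definition}[Acyclic completion]
Let $\R$ be standard and linear. An \emph{acyclic completion} of $(\R,E)$ is a tree
automaton that accepts every term of $E$, with normalized transitions
$f(q_1,\dots,q_n)\to q$ and $\varepsilon$-transitions, such that:
\begin{itemize}
\item its states can be numbered $1,2,\dots$ so that $q>q_i$ in every normalized
transition;
\item if $l\to r\in\R$, $\sigma$ maps variables to states, and $l\sigma\to^*q$ by a
computation that ends with a normalized transition, then $r\sigma$ reduces by
normalized transitions to a state $q'$ with $q'\to_\varepsilon^*q$.
\end{itemize}
\end{definition}

When the algorithm of~\cite{BG} terminates, its result is an acyclic completion. The
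second condition says that all critical pairs are solved. For the first, each
accessible state has exactly one canonical term, and we order the states by the
size of that term.

\begin{proposition}\label{prop:classes}
\textup{(a)} A right-linear semi-monadic TRS has finite height on $\T$.
\textup{(b)} If $(\R,E)$ has an acyclic completion with $d$ states, then $\R$ has height
at most $d$ on $E$.
\end{proposition}

\begin{proof}
(a) A variable below a non-variable position $o\ne\lambda$ of $r$ does not occur in
$l$, so it receives the mark $0$. The mark created at $o$ is thus at most the size of
$r$. All other marks are $0$ or are copied from old ones.

(b) We maintain a run of the automaton on the current term. At position $p$, a
normalized transition produces a state $\mathit{in}(p)$, and
$\varepsilon$-transitions then lead to a state $\mathit{out}(p)$. The invariant is
$\mu(p)\le\mathit{out}(p)$. It holds for any run on the first term.

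For a step with $l\to r$ at $p$, let $\sigma(x)=\mathit{out}(po)$, where $o$ is the
position of $x$ in $l$. Then $l\sigma\to^*\mathit{in}(p)$, ending with a normalized
transition. So $r\sigma$ reduces by normalized transitions to some
$q'\to_\varepsilon^*\mathit{out}(p)$. Use this computation on $r$, and keep the old
run in the context and in the instances of variables. Copied positions keep their
mark and their value of $\mathit{out}$, and so does $p$. At a new position strictly
below $p$, $\mathit{out}$ is positive and exceeds its values at the children. The
invariant is therefore preserved.
\end{proof}

To check a temporal property, we let a finite automaton control the root steps.

\begin{definition}[Monitor]
A \emph{monitor} has a finite set $S$ of states, regular initial sets
$E_s\subseteq E$ for $s\in S$, and a finite set $\delta$ of transitions
$(s,P,\rho,P',s')$, where $\rho\in\R$ and the \emph{tests} $P,P'$ are regular. Such a
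transition allows the step $(s,u)\to(s',v)$ when $u\in P$, $v\in P'$, and $u$ rewrites
to $v$ at the root by $\rho$. Every inner step $u\to v$ is allowed, as
$(s,u)\to(s,v)$. A \emph{run} starts from some $(s,t)$ with $t\in E_s$.

Let $W_k(s)$ be the set of terms $t$ such that some run with at most $k$ root steps
reaches $(s,t)$, and let $W(s)=\bigcup_kW_k(s)$. An \emph{invariant} is a family of
sets $X_s\supseteq E_s$ that is closed under the steps of the monitor. The least
invariant is $W$.
\end{definition}

\begin{theorem}[Regularity and convergence]\label{thm:main}
Let $\R$ be right-linear, of height at most $d$ on $E$. For every monitor:
\begin{enumerate}
\item every set $W_k(s)$ is regular;
\item there is a number $K$ such that $W(s)=W_K(s)$ for all $s$;
\item automata for the sets $W_k(s)$ can be computed in time primitive recursive in
$k$, $d$, and the sizes of $\R$ and of the monitor.
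\end{enumerate}
In particular, the sets $W(s)$ are regular, and they are computable when $d$ is given.
\end{theorem}

The proof needs three lemmas. Fix a finite algebra $h:\T\to Q$ that recognizes the
initial sets and the tests. The states of our tree automata will describe what has
happened to a subterm: how it was built, in which classes it was observed, and with
which equal subterms it was merged.

\begin{definition}[History]
\emph{Histories} are the expressions generated by
\[H::=\top\ \mid\ H\wedge H\ \mid\ q\cdot H\ \mid\ f\langle H_1,\dots,H_n\rangle
\qquad(q\in Q,\ f\in\mathcal F\text{ of arity }n).\]
A history denotes a set of terms, for which we use the same notation:
\[\top=\T,\quad H\wedge H'=H\cap H',\quad q\cdot H=\R^*([q]\cap H),\quad
f\langle H_1,\dots,H_n\rangle=\R^*(f(H_1,\dots,H_n)).\]
Its \emph{rank} is the largest number of bracket nodes on a branch. Its \emph{age} is
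the largest number of nodes $q\cdot{}$ on a branch.
\end{definition}

Every history is closed under rewriting. It follows that
\begin{equation}\label{eq:sub}
q\cdot H\subseteq H .
\end{equation}
This inclusion says that an observation can be skipped.

\begin{lemma}\label{lem:wqo}
\textup{(a)} The histories of rank at most $D$ and age at most $k$ denote finitely many
sets. Their number has a primitive recursive bound in $D$, $k$ and the size of $h$.
\textup{(b)} The histories of rank at most $D$ are well-quasi-ordered by reverse
inclusion.
\end{lemma}

\begin{proof}
(a) Let $c_j$ count the sets denoted by histories with at most $j$ nodes other than
$\top$ and $\wedge$ on each branch. Let $a$ be the largest arity. Then $c_0=1$, and
$c_{j+1}\le2^{|Q|c_j+|\mathcal F|c_j^a}$ because every history is an intersection of
histories of the last two forms. Take $j=D+k$.

(b) We use induction on $D$. Regard a history as a tree whose internal nodes are
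$\wedge$ and $q\cdot{}$, and whose leaves are $\top$ and the outermost bracket
expressions. For $D=0$ there are no such expressions. For $D>0$ their arguments have
rank less than $D$. Brackets are monotone, so by induction these expressions are
well-quasi-ordered by reverse inclusion. We make each of the finitely many other
labels comparable only with itself.

If $H$ embeds in $H'$, then $H'\subseteq H$. Indeed, $\wedge$ and $q\cdot{}$ are
monotone, and by~\eqref{eq:sub} each internal node denotes a subset of each of its
children. Kruskal's theorem concludes.
\end{proof}

A \emph{labelling} of a term $t$ assigns a set $U_p\subseteq\T$ to each position $p$,
so that
\[f(U_{p1},\dots,U_{pn})\subseteq U_p\qquad\text{where $f$ is the symbol of $t$ at $p$.}\]
In particular $t|_p\in U_p$. The pointwise intersection of labellings of $t$ is a
labelling. An \emph{expansion} is a root step whose rule has a variable as its
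left-hand side. Such rules arise as inverses of collapsing rules.

\begin{lemma}\label{lem:label}
Suppose that a run reaches $(s,t)$ with $k$ root steps, of which $m$ are expansions.
Let $\mu$ be the resulting marking. Then $t$ has a labelling in which
$U_\lambda=W_k(s)$, and every other $U_p$ is a history of age at most $k+1$ and rank at
most $\mu(p)+m(d+1)$. If $\R$ is linear, these histories contain no $\wedge$.
\end{lemma}

\begin{proof}
We use the following \emph{closing} operation. Let $V$ be a labelling, and let
$Z\supseteq V_\lambda$ be closed under inner steps. Replace $V_\lambda$ by $Z$, and every
other $V_o$ by $\R^*(V_o)$. The result is a labelling, because every term of
$f(\R^*(V_{o1}),\dots,\R^*(V_{on}))$ is obtained by inner steps from a term of
$f(V_{o1},\dots,V_{on})$.

We argue by induction on the run. For the empty run, take $V_p=[h(t|_p)]$ and close
with $Z=W_0(s)$. The labels below the root are the histories $h(t|_p)\cdot\top$.

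Now let the last step rewrite $u=u[l\theta]_p$ to $t=u[r\theta]_p$, and let $U$ be the
labelling of $u$. Assume first that the step is not an expansion. For each variable
$x$ of the rule and each position $w$ of $\theta(x)$, put
\[H_{x,w}=\bigwedge_{o:\ l|_o=x}U_{pow},\qquad
V_{x,w}=\begin{cases}H_{x,w}&\text{if }p\ne\lambda,\\
[h(\theta(x)|_w)]\cap H_{x,w}&\text{if }p=\lambda.\end{cases}\]
An empty conjunction is $\top$. No position $pow$ is the root, so $H_{x,w}$ is a
history. The sets $V_{x,w}$ form a labelling of $\theta(x)$. Extend them to a labelling
$V$ of $r\theta$ by setting $V_o=f(V_{o1},\dots,V_{on})$ at the non-variable positions
of $r$.

Since $r$ is linear, every term of $V_\lambda$ has the form $r\theta'$, where
$\theta'(x)\in V_{x,\lambda}$ for every variable of the rule. Here we take
$\theta'(x)=\theta(x)$ if $x$ does not occur in $r$. Since $U$ is a labelling, we have
$l\theta'\in U_p$. There are two cases.
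\begin{itemize}
\item If $p\ne\lambda$, then $U_p$ is closed under rewriting. So
$V_\lambda\subseteq U_p$, and we take $Z=U_p$.
\item If $p=\lambda$, then $h(\theta'(x))=h(\theta(x))$ for every $x$. Hence $l\theta'$
and $r\theta'$ pass the same tests as $l\theta$ and $r\theta$, and the same transition
of the monitor applies. As $U_\lambda$ is the set $W_{k-1}$ of the source state, we get
$V_\lambda\subseteq W_k(s)$. We take $Z=W_k(s)$.
\end{itemize}
Close $V$ with $Z$, and keep the labels of the context. This gives a labelling of $t$.
Strictly below $p$, a position in the instance of a variable is labelled by $H_{x,w}$
in the first case, and by $h(\theta(x)|_w)\cdot H_{x,w}$ in the second. A non-variable
position $o\ne\lambda$ of $r$ is labelled by
\[\R^*(V_o)=f\langle\R^*(V_{o1}),\dots,\R^*(V_{on})\rangle .\]
Thus the maximal age increases only at a root step, and then by at most one. Ranks
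are updated by the same maxima and increments as marks, so their bound is preserved.

It remains to treat an expansion, where $p=\lambda$, $l=x$ and
$\theta(x)=u=f(u_1,\dots,u_n)$. We change only one definition, namely
$V_{x,\lambda}=f(V_{x,1},\dots,V_{x,n})$. This set is included in
$U_\lambda\cap[h(u)]$, so the second case above still applies. Its closure
$\R^*(V_{x,\lambda})$ is a bracket expression. The earlier part of the run has $m-1$
expansions and its marks are at most $d$. So the rank of this expression is at most
$1+d+(m-1)(d+1)=m(d+1)$, as required.

Finally, if $\R$ is linear, each conjunction has at most one member.
\end{proof}

\begin{lemma}\label{lem:exp}
A run that reaches a given pair $(s,t)$ with as few root steps as possible has at
most $|\delta||Q|$ expansions.
\end{lemma}

\begin{proof}
Otherwise two expansions use the same transition, with a rule $x\to r$, on terms $u$
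and later $u'$ such that $h(u)=h(u')$. Let $r\theta$ be the result of the later one,
so that $\theta(x)=u'$. Let $\theta_0$ agree with $\theta$, except that
$\theta_0(x)=u$. Since $h(r\theta_0)=h(r\theta)$, the transition also leads from $u$ to
$r\theta_0$. We have $u\to^*u'$, and $r$ is not a variable. Hence $r\theta_0$ rewrites
to $r\theta$ by inner steps. This removes at least one root step from the run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D=d+|\delta||Q|(d+1)$. We apply Lemma~\ref{lem:label} to runs with as few root
steps as possible. By Lemma~\ref{lem:exp}, all the histories obtained have rank at most
$D$.

(1) Take as states the sets denoted by histories of rank at most $D$ and age at most
$k+1$. Add one final state, which stands for the set $W_k(s)$. Take all transitions
$f(U_1,\dots,U_n)\to U$ such that $f(U_1,\dots,U_n)\subseteq U$. This automaton is
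finite by Lemma~\ref{lem:wqo}(a). A term recognized in a state $U$ belongs to $U$.
Conversely, the labelling of a term of $W_k(s)$ gives an accepting run.

(2) Suppose that there is no such $K$. Then there are pairs $(s_i,t_i)$ whose least
numbers of root steps satisfy $k_0<k_1<\cdots$. The labels of the children of the root
of $t_i$ give a set $B_i$ with
\begin{equation}\label{eq:box}
t_i\in B_i=f_i(U^i_1,\dots,U^i_{n_i})\subseteq W_{k_i}(s_i).
\end{equation}
By Lemma~\ref{lem:wqo}(b), there are $i<j$ with $s_i=s_j$, $f_i=f_j$ and
$B_j\subseteq B_i$. Then $t_j\in W_{k_i}(s_j)$, which contradicts the minimality of
$k_j$.

(3) Unfold the monitor into states $(s,j)$ for $0\le j\le k$. Give $(s,j)$ the initial
set $E_s$, and let each transition increase $j$ by one. The least invariant of this
monitor is the family $W_j(s)$. By (1), this family, the tests and the initial sets
are recognized by a common algebra, whose size has a known primitive recursive
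bound. Enumerate the algebras up to that size which recognize the tests and the
initial sets, together with all families of sets that they recognize. The relations
$\leadsto_\rho$ and $\leadsto_{\rm in}$ decide which families are invariants. Inclusion
tests then select the least one.

To compute $W$, increase $k$ until $W_{k+1}(s)=W_k(s)$ for all $s$. At that point $W_k$
is an invariant, so it equals $W$.
\end{proof}

\section{From Invariants to Kripke Structures}

Call $(\R,E)$ \emph{admissible} if one of the following holds:
\begin{itemize}
\item[(F)] $\R$ is right-linear and has finite height on $E$;
\item[(B)] $\R$ is left-linear and $\R^{-1}$ has finite height on $\T$.
\end{itemize}
By Proposition~\ref{prop:classes}, (F) covers right-linear semi-monadic systems and
linear systems with an acyclic completion, and (B) covers left-linear growing
systems.

The following structure is defined for every TRS. It is a quotient abstraction, as
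in~\cite{MPM}, adapted to the relation $\arw$. The relations $\leadsto_\rho$ play the
role of the $\varepsilon$-transitions of~\cite{BG}.

\begin{definition}[Kripke structure of an algebra]
Let $g$ be a finite algebra that recognizes $E$ and the predicates. The states of the
structure $\mathcal K_g$ are those of $g$, and its initial states are $g(E)$. A state is
labelled by the common letter of the terms in its class. There is an edge from $q$ to
$q'$ if $q\leadsto_{\rm in}^*q''\leadsto_\rho q'$ for some state $q''$ and rule $\rho$. We
say that $\mathcal K_g$ \emph{proves} a safety property if no finite path from an initial
state has a bad trace.
\end{definition}

\begin{theorem}[Correctness and completeness]\label{thm:kripke}
If some $\mathcal K_g$ proves a safety property, then $(\R,E)$ satisfies it. If $(\R,E)$ is
admissible, the converse holds. Hence safety properties, and in particular safety
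formulas of R-LTL, are decidable for admissible pairs. The algorithm needs no bound on
the height.
\end{theorem}

\begin{proof}
The map $g$ sends each path of the system to a path of $\mathcal K_g$ with the same trace.
This gives the first claim.

For the converse, we turn the automaton of bad traces into a monitor with the same
states. Let $P_a$ be the regular set of terms whose letter is $a$. Each transition
$s\xrightarrow{a}s'$ and each rule $\rho$ give a transition $(s,\T,\rho,P_a,s')$. The set
$E_s$ consists of the terms of $E$ whose letter leads from an initial state to $s$. The
property holds iff no run reaches an accepting state.

Assume that it holds. We construct a regular invariant $X$ that is empty at the
accepting states. In case (F), take $X=W$ and use Theorem~\ref{thm:main}. In case (B),
reverse each transition $(s,P,l\to r,P',s')$ into $(s',P',r\to l,P,s)$. Take the initial
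set $\T$ at accepting states, and $\emptyset$ elsewhere. By Theorem~\ref{thm:main} for
$\R^{-1}$, the terms $t$ such that $(s,t)$ can reach an accepting state form a regular
set. Let $X_s$ be its complement.

Choose $g$ to recognize $E$, the predicates and all the sets $X_s$. Consider a path
$q_0,\dots,q_n$ of $\mathcal K_g$ from an initial state, and a run of the word automaton on
its trace. Let $s_i$ be the state of this run after reading the label of $q_i$. We have
$[q_0]\subseteq E_{s_0}\subseteq X_{s_0}$. Each instance of $\leadsto_{\rm in}$ or
$\leadsto_\rho$ has a concrete witness, and $X$ is an invariant made of whole classes. So
$[q_i]\subseteq X_{s_i}$ for all $i$, by induction. Classes are nonempty, so $s_n$ is not
accepting.

To decide the property, search in parallel for a derivation with a bad trace and for
an algebra $g$ such that $\mathcal K_g$ proves the property. Exactly one search succeeds.
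\end{proof}

Any TRS can be over-approximated by a left-linear growing one, by renaming the
offending occurrences of variables in left-hand sides~\cite{Jac,NT}. This only adds
paths. Theorem~\ref{thm:kripke} thus gives a terminating and sound safety analysis for
every TRS, which is exact on its growing approximation.

Finite height cannot be replaced by regularity of $\R^*(E)$. Take the rules
$f(x,y)\to f(b(x),y)$ and $f(x,y)\to f(x,b(y))$ together with their inverses. The
descendants of $f(a,a)$ form a regular set. But predicates can test both counters for
zero and read them modulo $3$, so a safety property can describe the halting run of a
Minsky machine.

\section{Verification of Linear Systems}

We use the fast-growing functions $F_\alpha$, the function classes
$\mathscr F_{<\alpha}$ and the complexity classes $\mathbf F_\alpha$ of~\cite{Sch}. A problem
is in $\mathbf F_\alpha$ if it is decidable in time $F_\alpha(\pi(n))$ for some
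$\pi\in\mathscr F_{<\alpha}$. Hardness refers to reductions in $\mathscr F_{<\alpha}$.

All our lower bounds use standard systems, which we describe as \emph{programs}. A
program has $n$ registers and finitely many \emph{locations}, which are $n$-ary symbols
that occur only at the root. Its \emph{instructions} are rules
$c(u_1,\dots,u_n)\to c'(v_1,\dots,v_n)$. Its \emph{data rules} contain no location, so
they act on the registers by hidden steps. Each location carries a regular condition.
A \emph{test} is an instruction that leaves the registers unchanged and enters a fresh
location with the desired condition.

Let $\Ok$ be the regular set of terms that satisfy the condition of their location. An
\emph{execution} is a path from the initial term that stays in $\Ok$. Let $\End$ consist
of the terms of $\Ok$ at the final location. No execution reaches that location iff the
safety formula $\neg(\Ok\ \mathbf U\ \End)$ holds.

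\begin{theorem}[Complexity]\label{thm:hack}
Given a standard linear TRS $\R$, a regular set $E$, an acyclic completion of $(\R,E)$
and a safety formula, deciding whether the formula holds is
$\mathbf F_{\omega^\omega}$-complete. Hardness holds for semi-monadic systems with one
initial term on which the algorithm of~\cite{BG} terminates.
\end{theorem}

\begin{proof}
\emph{Upper bound.} A sequence of words is \emph{bad} if none is a scattered subword of
a later one. We use the following length function theorem
\cite[inequality~(37)]{SS}, \cite[Section~4.1.2]{Sch}. There is a primitive recursive
$\pi$ such that a bad sequence $w_0,w_1,\dots$ over $p$ letters with
$|w_k|\le1+c(k+1)$ has length at most $F_{\omega^\omega}(\pi(p+c))$.

Build the monitor as in Theorem~\ref{thm:kripke}, and take $d$ from
Proposition~\ref{prop:classes}(b). We may assume that some initial set is nonempty. Let
$K$ be least in Theorem~\ref{thm:main}(2). For each $k\le K$, some pair $(s_k,t_k)$ needs
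exactly $k$ root steps. Take its set $B_k$ as in~\eqref{eq:box}.

By Lemma~\ref{lem:label}, the histories in $B_k$ contain no $\wedge$. Such a history is a
word over $Q$, followed by $\top$ or by a bracket expression. Erasing these words from
$B_k$ leaves a tree of depth at most $D+1$, which we call its skeleton. Each node of the
skeleton carries a word of length at most $k+1$. Encode $(s_k,B_k)$ by one letter that
gives $s_k$ and the skeleton, followed by these words, with every letter tagged by its
node. The size of the alphabet and the maximal number $c$ of nodes are elementary in
the input, and the $k$th code has length at most $1+c(k+1)$.

If the $i$th code is a subword of the $j$th, the states and the skeletons agree, and the
words embed node by node. Then $B_j\subseteq B_i$ by~\eqref{eq:sub} and monotonicity,
which is impossible for $i<j$. So the codes form a bad sequence, and this bounds $K$. By
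Theorem~\ref{thm:main}(3), $W$ is computed in time primitive recursive in $K$ and the
input. This stays within $\mathbf F_{\omega^\omega}$ \cite[Lemma~4.6]{Sch}.

\emph{Lower bound.} A lossy channel system is a finite graph whose edges write or read
letters on a queue that may lose letters. Reachability between two given vertices,
with the queue empty at both ends, is $\mathbf F_{\omega^\omega}$-complete~\cite{CS,Sch}. A
path of the graph is feasible iff an increasing injection sends each read to an earlier
write of the same letter. We run the system backwards, so that losses become the
insertion errors of~\cite{CFP}.

Our program has one register. It holds a term $a_1(\cdots a_m(z)\cdots)$ whose leaf $z$
is a constant $e$ or $e_a$. For each letter $a$, the data rules are
\[e\to a(e_a),\qquad e_a\to e .\]
The operation $\mathsf{get}(a)$ is an instruction $c(a(x))\to c'(x)$. The operation
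$\mathsf{put}(a)$ tests that the leaf is $e$, and then tests that it is $e_a$. Reverse the
edges of the graph, and replace writes by gets and reads by puts. Start at the target
vertex with the register $e$. Finish at the source vertex by testing that the register
is $e$.

We claim that a sequence of operations can be executed iff an increasing injection
sends each put to a later get of the same letter. In an execution, each
$\mathsf{put}(a)$ forces the creation of an $a$ between its two tests. All created letters
are removed by gets, in their order of creation. This gives the injection.

Conversely, let $a_1,\dots,a_m$ be the letters of the gets. We create them in this
order, as late as possible. During a put assigned to the $j$th get, create all missing
letters up to $a_j$. The letter $a_j$ is still missing at that time, since earlier puts
and gets concern smaller indices. Just before the $j$th get, create $a_j$ if it is
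missing. This proves the claim, and the condition in the claim is exactly the
feasibility of the original path.

The data rules are ground, and the arguments of the right-hand sides of instructions
are variables. So the system is linear and semi-monadic. Completion only creates
canonical terms among $e$, $e_a$, $a(e_a)$ and locations applied to these. It therefore
terminates, in elementary time.
\end{proof}

The restriction to safety is necessary, even for these systems.

\begin{theorem}[Liveness]\label{thm:live}
It is undecidable whether all infinite paths satisfy $\mathbf F\,P$, for a regular set $P$.
This holds for standard linear semi-monadic systems with one initial term, on which the
algorithm of~\cite{BG} terminates and in which every finite path can be extended.
\end{theorem}

\begin{proof}
An incrementing counter automaton has increments, decrements and zero tests, and its
counters may also increase at any time. It is undecidable whether it has a run from
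the zero configuration that visits accepting locations infinitely often
\cite[Theorem~2.9(b)]{DL}.

Represent each counter by a register as in the previous proof, over a single letter.
An increment is a put, a decrement is a get, and a zero test checks that the register is
$e$. Hidden steps produce exactly the permitted errors. Add a clock register, with data
rules $z\to b(z)$ and $z\to0$. At the start, and at each visit to an accepting location,
assign the constant $z$ to the clock and then test that it contains no $z$. Before each
simulated instruction, remove one $b$ from the clock by a root step. The program has an
infinite execution iff the automaton has an accepting infinite run.

Add the rules $c(x_1,\dots,x_n)\to\mathit{stop}$ for all locations $c$, and the rule
$\mathit{stop}\to\mathit{stop}$. Let $P=(\T\setminus\Ok)\cup\{\mathit{stop}\}$. An infinite
path violates $\mathbf F\,P$ iff it is an infinite execution. Completion terminates as
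before, since the data rules are ground and the arguments of the right-hand sides of
instructions are variables or constants.
\end{proof}

\section{Verification of Growing Systems}

For linear systems, histories amount to bounded tuples of words. A left-linear growing
system may copy a subterm, and the histories of its inverse are then trees. We show
that this makes the problem much harder.

\begin{theorem}[Hardness]\label{thm:eps}
Checking formulas $\neg(P\ \mathbf U\ P')$, with $P$ and $P'$ regular, on standard
left-linear growing systems with one initial term is $\mathbf F_{\varepsilon_0}$-hard.
\end{theorem}

We follow a scheme known from lossy and priority channel systems~\cite{CS,HSS}. The
program computes a large budget, simulates a Minsky machine within it, and then undoes
the first computation to check that nothing was lost. The difficulty is that a growing
rule cannot take a register apart, and that copies of a register evolve independently.

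Put $\Omega_0=1$ and $\Omega_{j+1}=\omega^{\Omega_j}$. We write the ordinal
$\omega^{\alpha_1}+\dots+\omega^{\alpha_m}$, with $\alpha_1\ge\dots\ge\alpha_m$, as
$\alpha=(\alpha_1,\dots,\alpha_m)$. The order on these sequences is lexicographic. The
\emph{width} of $\alpha$ is $\|\alpha\|=\max(m,\|\alpha_1\|,\dots,\|\alpha_m\|)$. We need the
finite sets
\[L_n(\alpha)=\{\gamma<\alpha\mid\|\gamma\|\le n\},\qquad O_{j,n}=L_n(\Omega_j).\]

\begin{definition}[List]
The \emph{lists of level $j$} are the constants $\nil_j^0$ and $\nil_j^1$ and, if $j\ge1$,
the terms $\snoc_j(u,a)$ with $u$ a list of level $j$ and $a$ a list of level $j-1$. A list
has \emph{elements} $a_1,\dots,a_m$, where $a_1$ is the innermost. Its \emph{parity} is the
superscript of its leftmost leaf. Its \emph{value} and its \emph{width} are
\[v(u)=(\alpha_1,\dots,\alpha_m)\ \text{ with }\alpha_i=\max_{l\ge i}v(a_l),\qquad
\|u\|=\max(m,\|a_1\|,\dots,\|a_m\|).\]
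A list is \emph{normal} if its elements are normal and their values are non-increasing.
\end{definition}

We have $\|v(u)\|\le\|u\|$. Every ordinal below $\Omega_j$ is the value of a normal list of
level $j$, which has the same width. The value of a list of level $1$ is its length. The
data rules, which are left-linear and growing, are
\[\snoc_j(\nil_j^b,y)\to\nil_j^{1-b},\qquad\snoc_j(x,y)\to x,\qquad\snoc_j(x,y)\to y .\]

\begin{lemma}\label{lem:list}
Let $u$ be a list of level $j$ with elements $a_1,\dots,a_m$, and let $u\to^*u'$, where $u'$
is a list.
\begin{enumerate}
\item If $u'$ has level $j$, its elements are reducts of the members of a subsequence of
$a_1,\dots,a_m$. If the parity has changed, then $m\ge1$ and this subsequence omits $a_1$.
\item Otherwise $u'$ is a reduct of some $a_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$. An empty list is irreducible, so let $u=\snoc_j(u_0,a_m)$. If the
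derivation has no step at the root of $u$, apply the induction hypothesis to $u_0$.
Otherwise consider the first such step. With the first rule, $u'$ is an empty list of
level $j$. With the second, $u_0\to^*u'$ and the induction hypothesis applies. With the
third, $a_m\to^*u'$, and $u'$ contains no symbol of index $j$.
\end{proof}

By induction on the level, rewriting a list into a list of the same level increases
neither its value nor its width.

Each register has a fixed level, and the conditions of the locations require it to hold
a list of that level. Every instruction has a left-hand side $c(x_1,\dots,x_n)$ with
distinct variables, so it is left-linear and growing. Instructions can copy a register,
empty it, or \emph{append} to it by $x:=\snoc_j(x,y)$.

For $x$ of level $j$, the operation $y:=\pop(x)$ has three steps. It guesses $b$ and tests
that $x$ has parity $b$. It copies $x$ into $y$, and at this one location $y$ has level $j$.
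It then tests that $x$ has parity $1-b$ and that $y$ is a list of level $j-1$. With
suitable hidden steps, this removes the first element of $x$ and returns it unchanged.
For arbitrary executions, Lemma~\ref{lem:list} gives two bounds.
\begin{itemize}
\item[(P)] Suppose that $x$ has value $(\alpha_1,\dots,\alpha_m)$, and then undergoes only
pops and hidden steps. At most $m$ pops succeed. The $i$th returns a reduct of one of the
original elements $a_i,\dots,a_m$, so its value is at most $\alpha_i$.
\item[(A)] Let $\gamma_1\ge\dots\ge\gamma_m$. If lists with values at most
$\gamma_1,\dots,\gamma_m$ are appended in this order to an empty list, the result has value
at most $(\gamma_1,\dots,\gamma_m)$.
\end{itemize}

We now define procedures by recursion on the level. They work on private copies of their
arguments, and calls are expanded in place. They share one register of level $1$, called
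the \emph{counter}. We say that a procedure \emph{can return} $\gamma$ if, on normal
arguments, some execution returns a normal list of value $\gamma$, preserves the value of
the counter, and leaves the other registers of the caller unchanged.

\begin{lemma}\label{lem:proc}
For each level $j$ there are procedures with the following properties. Here $\alpha$,
$\beta$ and $n$ are the values of $x$, $y$ and the counter at the call, and $\gamma$ is the
value of the result.
\begin{enumerate}
\item $\Any$ returns a list of width at most $n$. It can return every element of $O_{j,n}$.
\item $\Min(x,y)$ and $\Less(x,y)$ return a list no wider than $y$, with $\gamma\le\beta$.
Moreover $\gamma\le\alpha$ for $\Min$, and $\gamma<\alpha$ for $\Less$. They can return $\beta$
if $\beta\le\alpha$ and $\beta<\alpha$, respectively.
\item $\Next(x)$ leaves the counter with a value $n'\le n$, and every element of
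$L_{n'}(\gamma)$ is at most $\alpha$. If $\alpha$ belongs to $O_{j,n}$ and has a successor in
that set, $\Next(x)$ can return this successor.
\end{enumerate}
\end{lemma}

\begin{proof}
At level $0$, $\Less$ blocks and the other procedures return an empty list. At level
$j\ge1$, the result starts empty, all calls are at level $j-1$, and ``repeat'' means any
number of times, possibly zero.

(1) Copy the counter. Repeat: pop the copy and append $\Any$. Both claims follow by
induction.

(2) Both procedures have two stages. The second stage is optional for $\Min$ and
compulsory for $\Less$.
\begin{itemize}
\item Repeat: append $\Min(\pop(x),\pop(y))$.
\item Set $u:=\pop(x)$. Repeat: append $\Less(u,\pop(y))$.
\end{itemize}
By (P) and induction, the $l$th appended list has value at most $\beta_l$ and is no wider
than some element of $y$. This gives the bound on the width, and $\gamma\le\beta$ by (A).
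Suppose that the first stage has $i-1$ rounds. Its values are at most
$\alpha_1,\dots,\alpha_{i-1}$, so $\gamma\le\alpha$ if the second stage is skipped. If it is
executed, then $\alpha_i$ exists and all further values are below $\alpha_i$. So
$\gamma<\alpha$ by (A).

To return $\beta$, use the first stage on the longest common prefix of $\alpha$ and $\beta$.
If $\beta<\alpha$, use the second stage on the remaining exponents of $\beta$, which are all
below $\alpha_i$.

(3) There are three stages.
\begin{itemize}
\item Either let $u$ be empty, or perform a \emph{carry}. A carry makes $r\ge1$ rounds.
Each round pops a copy of $x$, pops the counter, and adds one element to a new counter
that starts empty. The new counter then replaces the old one, and $u$ is set to $\Next$ of
the last element popped from the copy.
\item Repeat: set $y:=\pop(x)$, append $y$, and set $u:=\Min(y,u)$.
\item Append $u$.
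\end{itemize}
The counter does not increase, since $r\le n$. Let $\alpha=(\alpha_1,\dots,\alpha_m)$, let the
second stage have $i-1$ rounds, and let $\eta$ be the last value appended. If $i>1$, then
$\eta\le\alpha_{i-1}$. Thus $\gamma\le(\alpha_1,\dots,\alpha_{i-1},\eta)$ by (A).

Let $\xi=(\xi_1,\dots,\xi_l)\in L_{n'}(\gamma)$. If $\xi\le(\alpha_1,\dots,\alpha_{i-1})$, then
$\xi\le\alpha$. Otherwise $\xi$ begins with $\alpha_1,\dots,\alpha_{i-1}$ and $\xi_i<\eta$. Then
$\eta>0$, so a carry took place. Neither $u$ nor the counter has increased since the
recursive call returned. The induction hypothesis and (P) therefore give
$\xi_i\le\alpha_r$. Also $l\le n'\le r\le m$. Hence
$\xi_t\le\xi_i\le\alpha_r\le\alpha_t$ for $i\le t\le l$, and $\xi\le\alpha$.

For the last claim, note that $O_{j,n}$ consists of the non-increasing sequences of length
at most $n$ over $O_{j-1,n}$. If $m<n$, the successor of $\alpha$ is
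$(\alpha_1,\dots,\alpha_m,0)$, and it is obtained without a carry. If $m=n$, let $i$ be least
with $\alpha_i=\alpha_n$. The successor is then $(\alpha_1,\dots,\alpha_{i-1},\eta)$, where
$\eta$ is the successor of $\alpha_n$ in $O_{j-1,n}$. A carry with $r=n$ can produce $\eta$.
The calls to $\Min$ can preserve it, because $\eta\le\alpha_t$ for $t<i$.
\end{proof}

The budget is given by a function defined through norms, in the manner of~\cite{BCW}:
\[\Phi(0,n)=n,\qquad\Phi(\alpha,n)=\Phi(\max L_n(\alpha),2n)\quad\text{for }0<\alpha<\varepsilon_0 .\]

\begin{lemma}\label{lem:phi}
$\Phi$ is monotone in both arguments, $\Phi(\alpha,n)\ge n$, and
$\Phi(\Omega_{m+2},m+1)\ge F_{\varepsilon_0}(m)$.
\end{lemma}

\begin{proof}
The inequality $\Phi(\alpha,n)\ge n$ follows by induction on $\alpha$. Monotonicity follows
by induction on the larger ordinal, since $L_n(\alpha)$ is monotone in $\alpha$ and $n$.

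The Hardy functions are given by $\mathrm H^0(x)=x$,
$\mathrm H^{\alpha+1}(x)=\mathrm H^\alpha(x+1)$, and
$\mathrm H^\alpha(x)=\mathrm H^{\alpha[x]}(x)$ for a limit $\alpha$. Here
$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1)$, and
$(\gamma+\omega^\beta)[x]=\gamma+\omega^{\beta[x]}$ for a limit $\beta$. With the conventions
of~\cite{Sch},
$F_{\varepsilon_0}(m)=F_{\Omega_{m+1}}(m)=\mathrm H^{\Omega_{m+2}}(m)$.

We show by induction that $\Phi(\alpha,n)\ge\mathrm H^\alpha(x)$ whenever $n\ge\|\alpha\|+x$.
This is clear for $\alpha=0$. Otherwise one step of the definition gives
$\mathrm H^\alpha(x)=\mathrm H^{\alpha'}(x')$, with $\alpha'<\alpha$,
$\|\alpha'\|\le\|\alpha\|+x$ and $x'\le x+1$. So $\alpha'\in L_n(\alpha)$. As $\|\alpha\|\ge1$,
we also have $\|\alpha'\|+x'\le2n$. Hence
$\Phi(\alpha,n)\ge\Phi(\alpha',2n)\ge\mathrm H^{\alpha'}(x')$. Finally,
$\|\Omega_{m+2}\|=1$.
\end{proof}

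\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Halting is $\mathbf F_{\varepsilon_0}$-complete for Minsky machines whose sum of counters is
bounded by $F_{\varepsilon_0}(m)$, where $m$ is the size of the machine
\cite[Section~2.3.2]{Sch}. Given such a machine, put $B=\Phi(\Omega_{m+2},m+1)$. The program
has a register $X$ of level $m+3$, which initially holds a normal list of value
$\Omega_{m+2}$. The counter initially has value $m+1$, and all other registers are empty.
The \emph{potential} is $\Phi(\alpha,n)$, where $\alpha$ and $n$ are the current values of $X$
and of the counter.

To double the counter, repeatedly pop it once and add two elements to a new counter,
which then replaces it. To halve it, pop twice and add one element in each round. The
results are at most $2n$ and $n/2$. These values can be attained, in the second case when
$n$ is even.

A \emph{forward step} performs $X:=\Less(X,\Any)$ and then doubles the counter. By
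Lemma~\ref{lem:proc}, the result of $\Less$ has its value in $L_n(\alpha)$. So the potential
does not increase. A \emph{backward step} halves the counter and then performs
$X:=\Next(X)$. It leads from $(\alpha,n)$ to some $(\gamma,n')$ such that $2n'\le n$ and all
elements of $L_{n'}(\gamma)$ are at most $\alpha$. If $\gamma>0$, then
$\Phi(\gamma,n')=\Phi(\max L_{n'}(\gamma),2n')\le\Phi(\alpha,n)$. If $\gamma=0$, then
$\Phi(\gamma,n')=n'\le\Phi(\alpha,n)$. Hidden steps do not increase the potential either.

The program has three phases.
\begin{enumerate}
\item Make any number of forward steps, and then empty $X$.
\item Simulate the machine until it halts, using registers of level $1$. An increment
pops the counter and appends to the register of the machine. A decrement does the
opposite. A zero test checks that the register is empty. After halting, make any number
of further decrements.
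\item Make any number of backward steps. Then test that $X$ is a normal list of value
$\Omega_{m+2}$ and that the counter has value $m+1$.
\end{enumerate}
The last test concerns finitely many lists, so it is regular. The program is constructed
in elementary time.

Suppose that the machine halts. Take forward steps from $(\alpha,n)$ to
$(\max L_n(\alpha),2n)$ until $(0,B)$ is reached. By Lemma~\ref{lem:phi}, this budget suffices
for the simulation, and the counter can be restored to $B$ afterwards. Throughout the
first phase we had $\|\alpha\|\le n$, so $\alpha$ is the successor of $\max L_n(\alpha)$ in
$O_{m+3,n}$. By Lemma~\ref{lem:proc}(3), backward steps can retrace the first phase. The last
test then succeeds.

Conversely, suppose that an execution passes the last test. By the bounds on the
potential, the counter is at most $B$ when the second phase starts and at least $B$ when it
ends. No simulated instruction and no hidden step increases the total length of the
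counter and of the registers of the machine. This total is therefore the same between
any two instructions of the second phase. Hence each pop in that phase removes exactly
one element, and no other element is lost. The simulation is faithful, and the machine
halts.
\end{proof}

\begin{corollary}\label{cor:pa}
The following true statement is not provable in Peano arithmetic. For every standard
left-linear growing TRS, regular initial set and safety property, either some derivation
has a bad trace, or some structure $\mathcal K_g$ proves the property.
\end{corollary}

\begin{proof}
The statement holds by Theorem~\ref{thm:kripke}. It is a $\Pi^0_2$ sentence, since both kinds
of witness are checked in elementary time. The provably total functions of Peano
arithmetic are those of $\mathscr F_{<\varepsilon_0}$ \cite[Chapter~4]{SW}. A proof would thus
put the least witness, and with it the problem of Theorem~\ref{thm:eps}, in
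$\mathscr F_{<\varepsilon_0}$. Every problem of $\mathbf F_{\varepsilon_0}$ would then be decidable
in $\mathscr F_{<\varepsilon_0}$. This contradicts the strictness of the hierarchy
\cite[Section~5]{Sch}.
\end{proof}

\section{Conclusion, Discussion}

Boyer and Genet~\cite{BG} hoped to prove temporal properties of infinite state systems on
tree automata over-approximations. For admissible systems and safety properties, this is
always possible: some finite algebra gives a Kripke structure that proves the property.
Its existence is a conclusion of our theorem, whereas the completeness theorem
of~\cite{Gen} assumes that a regular over-approximation exists. The extension to all of
R-LTL is impossible as a decision procedure, by Theorem~\ref{thm:live}.

The convergence argument belongs to the tradition of lossy channel systems and
well-structured systems~\cite{AJ,FS}. Here, however, the TRS need not contain any rule that
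loses data. The wqo comes from the hidden steps, and it orders sets of terms. Our heights
are close in spirit to the layers of~\cite{TKS} and to the marks of~\cite{DS07,DS11}, which
were introduced for unconstrained reachability. We have not proved that the classes of
those papers are admissible.

Two questions remain. The first is the exact complexity for left-linear growing systems,
for which we prove decidability and a lower bound only. The second is how to find a
suitable algebra efficiently when a small one exists, since our algorithms rely on
enumeration.

\end{document}
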